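# Exploration Bonus for Universal Consistency in Undiscounted Reinforcement Learning without Smoothness or Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one algorithm can learn to act optimally along a single trajectory when the state space is an arbitrary standard Borel space and the model is only measurable. We introduce UBonus, which applies an exploration bonus to controllers acting on aggregated observations. Its regret is sublinear in every weakly communicating Markov decision process (MDP) with finitely many actions. No metric, transition density or bound on the bias span is needed, and the guarantee extends to partial observation. We then show that UBonus learns whenever learning is possible, in two senses. In every environment, it earns at least the gain that can be secured by a learner who knows the environment up to a renaming of the observations. For an atomless transition kernel, a learner who knows the kernel can be consistent for all rewards if and only if random play satisfies Doeblin's condition, and UBonus is then consistent without knowing the kernel.

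## 1 Introduction

An agent that learns along a single trajectory cannot undo its experiments. A poor action costs reward, and it may also lead to states about which nothing is known. In an infinite state space the agent may never see a state twice, so regret bounds rest on assumptions that say how to generalize between states. We ask whether such assumptions are needed if the goal is only that the average regret vanishes.

In supervised learning they are not. Stone (1977) showed that nearest-neighbour rules are *universally consistent*: they approach the optimal risk under every distribution on Euclidean space. Hanneke (2021) dropped the i.i.d. assumption and asked for an *optimistically universal* rule, meaning one that learns all measurable targets under every input process for which some rule does. Blanchard (2022) found such a rule for online learning, and Blanchard et al. (2023) found one for contextual bandits. In these works the learner does not influence its inputs.

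In reinforcement learning (RL), results for general state spaces typically assume regularity. Recent finite-horizon bounds use Lipschitz models (Long et al., 2026) or Gaussian process priors (Flynn et al., 2026). Discounted Q-learning on a quantized space has been analysed under weak continuity (Kara et al., 2023). In the undiscounted setting the tabular case is well understood (Zamir et al., 2026), while continuous problems are handled through Hölder continuity (Ortner and Ryabko, 2012; Lakshmanan et al., 2015; Qian et al., 2018) or kernel structure (Vakili and Olkhovskaya, 2024).

Two lines of work avoid continuity. Ryabko and Hutter (2008) require a countable list of environments that contains the true one. Dong et al. (2022) allow any environment, but they fix a finite representation. Their bound charges, at every step, the largest variation of the optimal action values within a cell, and for a measurable model this need not shrink as the cells are refined. To our knowledge, it was open whether undiscounted RL without resets admits a universally consistent or an optimistically universal algorithm.

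Also related is the analysis of exploration bonuses by Qian et al. (2018). Their optimism does not require a confidence set containing the true model. It requires only a one-sided inequality for one function of bounded span, and an optional skipping argument lets them pool samples from different states. Smoothness serves to bound the aggregation error uniformly over states. Our optimism is also one-sided, and we apply it to whole controllers. In place of the uniform bound we use a recurrence property, which turns out to follow from weak communication alone.

The following theorem summarizes our results. The definitions are in Sec. 2.

**Theorem 1.** *There is an algorithm, UBonus, whose only input is the finite number of actions, with the following properties.*

1. *Its regret is $o(T)$, uniformly in the initial state, in every weakly communicating MDP on a standard Borel space.*
2. *If any learner is consistent on a class of environments that is closed under renaming of the observations, then so is UBonus. The environments may be partially observed.*
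3. *For an atomless kernel $p$, some learner that knows $p$ is consistent for all measurable rewards if and only if random play satisfies Doeblin's condition. UBonus is then consistent as well.*

We also characterize learnability of an individual atomless MDP with bounded bias (Thm. 8). Two counterexamples show that the third statement needs both atomlessness and uniformity in the initial state (Prop. 9). As with Stone's theorem, consistency is asymptotic, and we claim no rate of convergence to the optimal gain.

## 2 Preliminaries

### 2.1 Environments and Markov decision processes

The actions are $\{0,\dots,A-1\}$ with $2\le A<\infty$. Observations lie in $\mathcal O=\{0,1\}^{\mathbb N}$, and $o|d$ denotes the first $d$ bits of $o$. An *environment* $E$ consists of:

- a standard Borel state space $\mathcal S$;
- a Borel kernel giving the law of the reward $r_t\in\{0,1\}$ and the next state $s_{t+1}$, given $(s_t,a_t)$;
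- a Borel map $\varphi:\mathcal S\to\mathcal O$, which produces the observation $o_t=\varphi(s_t)$.

We write $r(s,a)$ for the mean reward and $p(\cdot|s,a)$ for the transition kernel. Rewards in $[0,1]$ can be rounded at random to $\{0,1\}$, so our regret guarantees for MDPs cover them too.

The environment is an *MDP* if $\varphi$ is injective. Every standard Borel space embeds in $\mathcal O$, and a Borel injection between such spaces has a Borel image and a Borel inverse (Kechris, 1995, Sec. 15.A). In an MDP, any Borel function of the state is therefore a Borel function of the observation.

*Random play* draws actions independently and uniformly. Its state kernel is $Q=\frac1A\sum_a p(\cdot|\cdot,a)$. The symbols $\mathbb P_s$ and $\mathbb E_s$, without a superscript, refer to random play from $s_1=s$. For any rule $\mathfrak A$ for choosing actions, even one that sees the states, and any event $\Omega$ concerning the first $n$ steps, comparing likelihoods gives
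$$\mathbb P^{\mathfrak A}_s(\Omega)\le A^n\,\mathbb P_s(\Omega).\tag{1}$$

Let $Lv(s)=\max_a\{r(s,a)+\int v\,dp(\cdot|s,a)\}$ be the Bellman operator. Write $V_n^*=L^n0$ and $\mathrm{sp}(v)=\sup v-\inf v$. We call the kernel $p$:

- *weakly communicating* if $\mathrm{sp}(V_n^*)=o(n)$ for every Borel mean reward with values in $[0,1]$;
- *Doeblin* if there are a probability $\nu$, an integer $m\ge1$ and $\eta>0$ such that $\nu(B)\le\eta$ implies $\sup_sQ^m(s,B)\le1-\eta$ (Doob, 1953);
- *atomless* if $p(\{s'\}|s,a)=0$ for all $s,a,s'$.

For finite MDPs the first notion is the usual one. Indeed, usual weak communication makes the optimal gain constant. If it fails, rewarding the complement of a closed communicating class gives a non-constant gain.

### 2.2 Certificates of bounded span

In an MDP, a *certificate* is a pair $(g,h)$ with $h$ bounded and Borel and $g+h\le Lh$. The following is a version of the dominance property used by Fruit et al. (2018) and Qian et al. (2018).

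**Proposition 2 (Dominance).** *The limit $g^*=\lim_n\frac1n\inf_sV_n^*(s)$ exists. It equals $\sup_n\frac1n\inf_sV_n^*(s)$, and also the supremum of $g$ over all certificates.*

*Proof.* By monotonicity of $L$, a certificate gives $V_n^*\ge ng-\mathrm{sp}(h)$ for all $n$. Conversely, suppose $V_n^*\ge ng$ for some $n$, and let $h=\max_{0\le k<n}(V_k^*-kg)$. Then $Lh\ge g+\max_{1\le k\le n}(V_k^*-kg)\ge g+h$. ∎

Given a certificate with $c=\mathrm{sp}(h)$, define the *gap*
$$\delta(s,a)=g+h(s)-r(s,a)-\int h\,dp(\cdot|s,a).$$
It satisfies $\delta\le1+c$ and $\min_a\delta(s,a)\le0$. For any way of choosing actions, telescoping gives
$$\Big|\,\mathbb E^{\mathfrak A}_s\sum_{t\le n}(g-r_t)-\mathbb E^{\mathfrak A}_s\sum_{t\le n}\delta(s_t,a_t)\Big|\le c.\tag{2}$$
The MDP has *bounded bias* if some certificate satisfies $g+h=Lh$. In that case $g=g^*$ and $\delta\ge0$, and we write $\bar\delta(s)=\frac1A\sum_a\delta(s,a)$ for the mean gap.

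### 2.3 Learning problem

A *learner* $\mathfrak A$ is a sequence of Borel maps from histories $(o_1,a_1,r_1,\dots,o_t)$ to distributions over actions. Its value and its *guaranteed gain* are
$$V_n^{\mathfrak A}(s)=\mathbb E_s^{\mathfrak A}\sum_{t\le n}r_t,\qquad G(\mathfrak A,E)=\liminf_n\frac1n\inf_sV_n^{\mathfrak A}(s).$$
The benchmark is $g^*(E)=\sup_{\mathfrak A}G(\mathfrak A,E)$, the gain that can be guaranteed with full knowledge of $E$. In an MDP it equals the $g^*$ of Prop. 2, since an optimal $n$-step policy can be repeated.

A learner is *consistent* on $E$ if $G(\mathfrak A,E)=g^*(E)$. If $E$ is an MDP that is weakly communicating or has bounded bias, this is equivalent to sublinear regret:
$$\sup_s\big(V_T^*(s)-V_T^{\mathfrak A}(s)\big)=o(T).$$

A *renaming* is a Borel injection $\Phi:\mathcal O\to\mathcal O$. The environment $E^\Phi$ has observation map $\Phi\circ\varphi$. A renaming loses no information, so $g^*(E^\Phi)=g^*(E)$.

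## 3 UBonus: an exploration bonus over aggregated controllers

We first describe the algorithm and show that it competes with every controller of finite resolution. We then show that such controllers attain the optimal gain.

### 3.1 The algorithm

**Definition 3.** A *finite controller* of horizon $n$ and resolution $d$ is a learner for $n$ steps that uses $o_t$ only through the prefix $o_t|d$ and the first time $i\le t$ at which $o_i=o_t$. We set
$$v(\sigma,E)=\frac1n\inf_sV_n^\sigma(s),\qquad g^{ag}(E)=\sup_\sigma v(\sigma,E).$$

A finite controller is a finite table of action probabilities. Allowing it a private random seed $\xi$ adds no power. If $H_t$ is its input at time $t$, the table
$$\bar\sigma(a_t|H_t)=\frac{\mathbb E_\xi\prod_{i\le t}\sigma(a_i|H_i,\xi)}{\mathbb E_\xi\prod_{i<t}\sigma(a_i|H_i,\xi)}$$
produces the same law of trajectories. Restricting to rational entries does not change $g^{ag}$ either, because the value is continuous in the table, uniformly in $s$.

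Enumerate the rational tables as $\sigma_1,\sigma_2,\dots$, with horizons $n_1=1,n_2,\dots$

> **Figure 1: UBonus.** Input: the number of actions.
>
> **For** phases $k=1,2,\dots$, where phase $k$ lasts $2^k$ steps:
>
> 1. Call $j$ active if $j\le k$ and $n_j\le k$. Set $m_j=R_j=0$ for all active $j$.
> 2. Choose an active $j$ that maximizes the index $\frac{R_j}{n_jm_j}+\sqrt{k/m_j}$. The index is $+\infty$ if $m_j=0$.
> 3. Run $\sigma_j$ from the current state, with an empty history, for $n_j$ steps or until the phase ends.
> 4. Add the collected reward to $R_j$ and increase $m_j$ by one. If the phase has not ended, return to step 2.

**Remark.** The index has the form used in UCB (Auer et al., 2002). Selecting among experts or policies in a reactive environment was studied by de Farias and Megiddo (2006) and Azar et al. (2013). Our contribution is to show that this one countable family suffices for all the environments in Thm. 1.

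### 3.2 Optimism of the bonus

Successive runs of a controller start from different states, so their rewards are neither independent nor identically distributed. As in Qian et al. (2018), only a one-sided bound for one comparator is needed. We use the Hoeffding–Azuma inequality: if $Y_i\in[0,1]$ are adapted and have conditional means at least $v$, then
$$\mathbb P\Big(\sum_{i\le m}Y_i\le m(v-x)\Big)\le e^{-2mx^2}\qquad(x>0).\tag{3}$$

**Lemma 4.** *For every environment $E$, index $j$, state $s$ and $T\ge2$,*
$$V_T^{\mathrm{UBonus}}(s)\ge T\,v(\sigma_j,E)-2^{\max(j,n_j)}-O\big(\sqrt T\log^{3/2}T\big),$$
*with an absolute implied constant. Hence $G(\mathrm{UBonus},E)\ge g^{ag}(E)$. Moreover, $\liminf_T\frac1T\sum_{t\le T}r_t\ge g^{ag}(E)$ almost surely.*

*Proof.* Let $v=v(\sigma_j,E)$. The phases in which $j$ is inactive last at most $2^{\max(j,n_j)}$ steps in total. Consider a later phase $k$.

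Let $Y_m$ be the average reward of the $m$-th run of $\sigma_j$ in this phase. Set $Y_m=1$ if that run never starts, or starts with fewer than $n_j$ steps left. Runs start at stopping times, so by the strong Markov property $Y_m$ has conditional mean at least $v$. By (3) and a union bound, the index of $j$ is at least $v$ at every selection, except with probability $2^ke^{-2k}$.

Suppose this holds, and consider the first $u$ steps of the phase. For each controller $i$ selected so far, take $m_i$ and $R_i$ as they were at its latest selection. Its index was then at least $v$, so $R_i\ge n_im_iv-n_i\sqrt{km_i}$. The latest runs of all controllers occupy at most $\sum_in_i\le k^2$ steps. By Cauchy–Schwarz, the reward of the $u$ steps is at least
$$uv-k^2-\sqrt{k\sum_in_i\sum_in_im_i}\ \ge\ uv-k^2-k^{3/2}2^{k/2}.$$

The exceptional event costs at most $(4/e^2)^k$ in expectation. Summing over phases gives the bound on the value. The Borel–Cantelli lemma gives the almost sure statement. ∎

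### 3.3 Consistency of UBonus

It remains to compare $g^{ag}$ with $g^*$. For a bounded Borel function $f$, define
$$\omega(f)=\lim_m\frac1m\sup_s\mathbb E_s\sum_{t\le m}f(s_t).$$
By subadditivity, this limit exists and equals the infimum over $m$. The functional $\omega$ is monotone and sublinear. We call $f\ge0$ *tight* if $\omega(f\mathbf 1_{B_k})\to0$ for every sequence of Borel sets $B_k\downarrow\emptyset$. This is a weighted form, uniform in the initial state, of Hanneke's (2021) continuity condition. It concerns random play only.

**Theorem 5.** *In each of the following cases $g^{ag}(E)=g^*(E)$, so UBonus is consistent on $E$.*

- *(a) The kernel $p$ is weakly communicating.*
- *(b) The kernel $p$ is Doeblin.*
- *(c) $E$ is an MDP with bounded bias, and $\bar\delta$ is tight.*

*In cases (a) and (b) the observation map is arbitrary.*

**Proof sketch.** The full proof is in App. A. Suppose the constant function $1$ is not tight. Then there are disjoint regions that hold every policy for longer and longer times. Rewarding every other region contradicts weak communication, so (a) implies that $1$ is tight. So does (b).

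Tightness lets us approximate a near-optimal learner at finite resolution for any number $n$ of steps, provided the start lies outside an exceptional set. This set does not depend on $n$. We cannot simply repeat the approximation, because it may steer the process to states where it is always wrong. We therefore alternate random play with *trials* of the approximation, and abandon a trial once its reward falls a fixed amount below target. A failed trial costs a constant, while a successful one lasts $n$ steps. For large $n$, these long trials make up for the random play spent outside the exceptional set.

**Remarks.** Case (b) includes every kernel whose densities with respect to some probability measure are uniformly bounded. It includes every kernel with an action that resets the state to a fixed distribution. It also includes every kernel that is continuous in total variation on a compact metric space: take for $\nu$ the average of a finite $\frac14$-net of the laws $Q(s,\cdot)$. In particular, the Hölder MDPs of Qian et al. (2018) are learnable without knowing the smoothness or the span, and their assumption on the rewards can be reduced to measurability.

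## 4 Optimality of UBonus

### 4.1 Arbitrary environments

Without a regularity assumption, the name of an observation says nothing about its role. We therefore compare UBonus with learners that know the environment up to these names. A similar comparison is used for distribution estimation by Orlitsky and Suresh (2015) and Valiant and Valiant (2016).

**Theorem 6.** *For every environment $E$ and every learner $\mathfrak A$, there is a renaming $\Phi$ such that*
$$G(\mathfrak A,E^\Phi)\le g^{ag}(E)\le G(\mathrm{UBonus},E).$$
*Consequently,*
$$\sup_{\mathfrak A}\inf_\Phi G(\mathfrak A,E^\Phi)=\inf_\Phi g^{ag}(E^\Phi)=\inf_\Phi G(\mathrm{UBonus},E^\Phi).$$

No assumption is made on $E$, so UBonus attains the minimax gain even when consistency is impossible. Since renaming preserves $g^*$, the second part of Thm. 1 follows.

**Proof sketch.** We build $\Phi$ by hashing longer and longer prefixes with independent random tables. At horizon $j$, the early tables reveal only a finite prefix of each observation. With high probability, the later tables reveal only which observations coincide. On average over $\Phi$, the learner thus behaves like a finite controller. The full proof is in App. B.1.

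### 4.2 Continuous MDPs

For atomless kernels we can describe learnability explicitly, even when the competing learner knows the names and the transitions.

**Theorem 7.** *Fix an atomless kernel $p$ and an injective $\varphi$. The following are equivalent.*

1. *Some learner is consistent on every MDP with this $p$ and $\varphi$.*
2. *UBonus is consistent on every such MDP.*
3. *The kernel $p$ is Doeblin.*

*If they fail, every learner has guaranteed gain at most $1/A$ for some deterministic reward function with $g^*=1$ and constant bias.*

For example, the kernel that rotates one coordinate on a circle and resamples a second one uniformly is not Doeblin. It does not admit learning of all measurable rewards.

The next result concerns a single MDP. A *relabelling* permutes the actions at each state, in a Borel way.

**Theorem 8.** *For an atomless MDP $M$ with bounded bias, the following are equivalent.*

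1. *Some learner is consistent on every relabelling of $M$.*
2. *UBonus is consistent on every renaming of every relabelling of $M$.*
3. *The mean gap $\bar\delta$ is tight.*

Thus learnability depends only on where random play accumulates its regret. In both theorems, necessity is proved by hiding random labels in disjoint regions, as in Hanneke (2021). The additional difficulty is that the learner now influences which regions it visits (App. B.2).

**Proposition 9.** *In each of the following cases there is a family of kernels such that each member admits a learner that succeeds for all rewards, but no learner succeeds for the whole family.*

- *(a) The kernels are atomless, and success means $\liminf_TV_T^{\mathfrak A}(s)/T\ge g^*$ separately for each $s$.*
- *(b) The kernels are deterministic on $\mathbb N$, and success means consistency.*

Hence no algorithm can satisfy the equivalence of the first two statements of Thm. 7 once uniformity in the initial state, or atomlessness, is dropped.

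## 5 Conclusion

Smoothness is not needed for sublinear regret in undiscounted RL. With finitely many actions, weak communication suffices. One algorithm achieves this, and the same algorithm is minimax over the renamings of any environment. For atomless kernels, Doeblin's condition for random play is exactly the condition under which all rewards can be learned.

UBonus enumerates controllers and is not intended to be practical. Thm. 6 covers kernels with atoms, but we have no explicit description of the learnable ones. Finally, the worst-start benchmark can be weak in systems that take arbitrarily long to return from distant states. Prop. 9(a) shows that a theory with a start-dependent criterion would need further restrictions.

## References

- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- M. G. Azar, A. Lazaric and E. Brunskill. Regret bounds for reinforcement learning with policy advice. *ECML PKDD*, 2013.
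- M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.
- M. Blanchard, S. Hanneke and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241, 2023.
- R. Cavazos-Cadena. Necessary and sufficient conditions for a bounded solution to the optimality equation in average reward Markov decision chains. *Systems & Control Letters*, 1988.
- D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *JACM*, 2006.
- S. Dong, B. Van Roy and Z. Zhou. Simple agent, complex environment: efficient reinforcement learning with agent states. *JMLR*, 2022.
- J. L. Doob. *Stochastic Processes*. Wiley, 1953.
- H. Flynn, J. Watson, I. Posner and J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.
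- R. Fruit, M. Pirotta, A. Lazaric and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.
- S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *JMLR*, 2021.
- A. D. Kara, N. Saldi and S. Yüksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *JMLR*, 2023.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- K. Lakshmanan, R. Ortner and D. Ryabko. Improved regret bounds for undiscounted continuous reinforcement learning. *ICML*, 2015.
- K. Long, Y. Li and X. Wu. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.
- O.-A. Maillard, R. Munos and D. Ryabko. Selecting the state-representation in reinforcement learning. *NIPS*, 2011.
- A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. *NIPS*, 2015.
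- R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. *NIPS*, 2012.
- J. Qian, R. Fruit, M. Pirotta and A. Lazaric. Exploration bonus for regret minimization in undiscounted discrete and continuous Markov decision processes. arXiv preprint, 2018.
- D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 2008.
- C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.
- S. Vakili and J. Olkhovskaya. Kernel-based function approximation for average reward reinforcement learning: an optimist no-regret algorithm. *NeurIPS*, 2024.
- G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
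- A. I. Zhdanok. Finitely additive measures in the ergodic theory of Markov chains, I and II. *Siberian Advances in Mathematics*, 2003.

---

**Organization of the appendix.** App. A proves Thm. 5, and App. B proves the results of Sec. 4. Both use facts about random play, which are proved independently in App. C.

## A Consistency: proof of Theorem 5

### A.1 Approximation at finite resolution

A tight function $f$ has two properties that we need. First, if Borel functions $u_k:\mathcal S\to[0,1]$ decrease pointwise to zero, then $\omega(fu_k)\to0$. This follows from $u_k\le\eta+\mathbf 1\{u_k>\eta\}$ for every $\eta>0$. Second,
$$\omega\big(f\mathbf 1_{\bigcup_nZ_n}\big)\le\sum_n\omega(f\mathbf 1_{Z_n}),\tag{4}$$
because the part of the union not covered by the first $N$ sets decreases to $\emptyset$.

The approximation of sets in the next proof follows Hanneke (2021).

**Lemma 10.** *Let $f$ be tight, $\mathfrak A$ a learner and $\varepsilon>0$. There is a Borel set $Z$ with $\omega(f\mathbf 1_Z)\le\varepsilon$ and the following property. For every $n$, some finite controller has an $n$-step trajectory law within total variation $1/2$ of that of $\mathfrak A$, from every $s\notin Z$.*

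*Proof.* For Borel $B\subseteq\mathcal O^t$, put
$$H_B(s)=\mathbb P_s\big((o_1,\dots,o_t)\in B\big),\qquad\rho_t(B)=\omega(fH_B).$$
The set function $\rho_t$ is monotone and subadditive, and it tends to zero along sets decreasing to $\emptyset$.

Call a set a cylinder if it depends on finitely many bits. Consider the Borel sets $B$ for which $\rho_t(B\triangle C)$ can be made arbitrarily small with $C$ a cylinder. They include the cylinders, and they are closed under complements, finite unions and increasing unions. Hence they include all Borel sets.

Fix $n$. For each $t\le n$ and each of the finitely many sequences of past actions and rewards, the action law of $\mathfrak A$ is a Borel function on $\mathcal O^t$. Round it to finitely many values, with total variation error at most $1/(4n)$. Then replace its level sets by cylinders, resolving overlaps and gaps by a fixed rule.

This gives a finite controller and sets $B_t\subseteq\mathcal O^t$, with $\rho_t(B_t)$ as small as we wish. Outside $B_t$, the action laws of the controller and of $\mathfrak A$ at time $t$ differ by at most $1/(4n)$. Define
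$$Z_n=\Big\{s:\sum_{t\le n}H_{B_t}(s)>A^{-n}/4\Big\}.$$
We choose the cylinders so that
$$\omega(f\mathbf 1_{Z_n})\le4A^n\sum_{t\le n}\rho_t(B_t)\le\varepsilon2^{-n}.$$

From $s\notin Z_n$, inequality (1) shows that $\mathfrak A$ meets one of the sets $B_t$ with probability at most $1/4$. A step-by-step coupling therefore fails with probability at most $1/4+n/(4n)=1/2$. Take $Z=\bigcup_nZ_n$ and apply (4). ∎

### A.2 Trials of bounded cost

Say that a run *survives* at level $(g,\theta)$ if all its partial sums $\sum_{t\le u}(r_t-g)$ are at least $-\theta$. Abandoning a run when its reward falls short is a device also used by Maillard et al. (2011).

**Lemma 11.** *If $0\le g<g^*(E)$, there are a learner and a number $\theta$ such that, from every state, the learner survives forever at level $(g,\theta)$ with probability at least $3/4$.*

*Proof.* Choose $g'\in(g,g^*(E))$, a learner $\mathfrak A$ and $n_0$ with $\inf_sV^{\mathfrak A}_{n_0}(s)\ge n_0g'$. Restart $\mathfrak A$ every $n_0$ steps. By (3), the first $k$ blocks earn less than $kn_0g$ with probability at most $e^{-2k(g'-g)^2}$. Choose $k_0$ so that these bounds sum to at most $1/4$ over $k\ge k_0$, and take $\theta=(k_0+1)n_0$. ∎

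**Lemma 12.** *Let $g\in[0,1]$, let $\varepsilon,C,\theta>0$, and let $Z$ be a Borel set. Let $\beta$ draw actions independently from a fixed distribution. Assume the following.*

*(i) For all large $m$, all $s$ and all $u<m$,*
$$\mathbb E^\beta_s\sum_{t\le u}(g-r_t)\le2\varepsilon m+C\sum_{t\le m}\mathbb P^\beta_s(s_t\notin Z).$$

*(ii) For every $n$, some finite controller survives $n$ steps at level $(g,\theta)$ with probability at least $1/4$, from every $s\notin Z$.*

*Then $g^{ag}(E)\ge g-6\varepsilon$.*

*Proof.* We may assume $g\ge6\varepsilon$. Fix $m\ge(\theta+1+3\varepsilon)/\varepsilon$ for which (i) holds, and then fix $n\ge Cm/\varepsilon$.

A *cycle* draws $\tau$ uniformly from $\{1,\dots,m\}$ and plays $\beta$ for $\tau-1$ steps. It then starts a trial of the controller in (ii). The trial ends after $n$ steps, or as soon as it fails to survive.

For any starting state, let
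$$q=\mathbb P(s_\tau\notin Z)=\frac1m\sum_{t\le m}\mathbb P_s^\beta(s_t\notin Z).$$
By (i), the expected sum of $g-r_t$ before the trial is at most $2\varepsilon m+Cmq$. The expected length of this part is $(m-1)/2$. During the trial, the sum of $g-r_t$ is always at most $\theta+1$. By (ii), the expected length of the trial is at least $qn/4$. Therefore
$$\mathbb E\sum_{t\in\text{cycle}}(g-6\varepsilon-r_t)\le(\theta+1+3\varepsilon-\varepsilon m)+q\Big(Cm-\tfrac32\varepsilon n\Big)\le0.$$

Repeat cycles until at least $N$ steps have been made. At most $N$ cycles start, and whether a cycle starts is determined before it begins. The displayed inequality can therefore be summed over cycles. Discarding the at most $m+n$ steps after time $N$ leaves an expected reward of at least $N(g-6\varepsilon)-(m+n)$, from every state.

The first $N$ steps of this procedure form a finite controller with a private seed. Let $N\to\infty$. ∎

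### A.3 Completing the proof

Repeating a controller shows that $g^{ag}\le g^*$. For the reverse inequality we may assume $g^*>0$. Fix $0\le g<g^*$ and $\varepsilon>0$.

In cases (a) and (b), take $f=1$, which is tight by Lemmas 14 and 15. In case (c), take $f=\bar\delta$. Apply Lemma 10 to the learner of Lemma 11. The resulting set $Z$ satisfies condition (ii) of Lemma 12, since $3/4-1/2=1/4$.

Let $\beta$ be random play. In all three cases, for $u<m$,
$$\mathbb E_s\sum_{t\le u}(g-r_t)\le c+\mathbb E_s\sum_{t\le m}f(s_t).$$
For $f=1$ this is trivial with $c=0$, and for $f=\bar\delta$ it follows from (2). Now use $f\le f\mathbf 1_Z+\|f\|_\infty\mathbf 1_{Z^c}$ and $\omega(f\mathbf 1_Z)\le\varepsilon$. This gives condition (i) with $C=1+c$.

Hence $g^{ag}\ge g-6\varepsilon$. Let $\varepsilon\to0$ and $g\to g^*$, and apply Lemma 4. ∎

## B Lower bounds

We repeatedly use the following consequence of Fatou's lemma.

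**(F)** Suppose the environment is drawn at random and $z_j$ are fixed states with $\limsup_j\mathbb E[V_j^{\mathfrak A}(z_j)]/j\le\gamma$. Then, with positive probability, $\liminf_jV_j^{\mathfrak A}(z_j)/j\le\gamma$, and so the guaranteed gain of $\mathfrak A$ is at most $\gamma$.

### B.1 Proof of Theorem 6

We choose integers $0=d_0<d_1<\cdots$ below. Let $W_i:\{0,1\}^{d_i}\to\{0,1\}^{2d_i+i}$, for $i\ge1$, be independent uniformly random tables. Define $\Phi$ by concatenation:
$$\Phi(o)=W_1(o|d_1)\,W_2(o|d_2)\cdots.$$
The table $W_i$ fails to be injective with probability at most $2^{-i}$. Almost surely all but finitely many tables are injective, and then $\Phi$ is injective.

Suppose $d_1,\dots,d_{j-1}$ have been chosen. Define a controller $\sigma^{(j)}$ of horizon $j$ as follows. It privately draws $W_1,\dots,W_{j-1}$ and independent uniform strings $\xi_1,\dots,\xi_j\in\mathcal O$. At time $t$, let $i(t)$ be the first time at which $o_t$ was seen. The controller shows $\mathfrak A$ the observation
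$$W_1(o_t|d_1)\cdots W_{j-1}(o_t|d_{j-1})\,\xi_{i(t)},$$
plays the action that $\mathfrak A$ chooses, and passes on the reward.

This is a finite controller of resolution $d_{j-1}$ with a private seed. So there is a state $z_j$ with
$$V_j^{\sigma^{(j)}}(z_j)\le jg^{ag}(E)+1.$$
Say that a *collision* occurs if two different observations among $o_1,\dots,o_j$ share their first $d_j$ bits. Choose $d_j>d_{j-1}$ so that, under $\sigma^{(j)}$ from $z_j$, a collision has probability at most $1/j$. All these choices are deterministic.

Now run $\mathfrak A$ in $E^\Phi$ from $z_j$, revealing table entries only when they are used. If the $d_j$-prefix of an observation $o$ is new, its tail $W_j(o|d_j)W_{j+1}(o|d_{j+1})\cdots$ is uniform and independent of everything revealed so far. A repeated observation receives the same tail as before. This run can therefore be coupled with the run of $\sigma^{(j)}$ until the first collision. Its expected reward over $j$ steps is at most $jg^{ag}(E)+2$.

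By (F), some injective $\Phi$ satisfies $G(\mathfrak A,E^\Phi)\le g^{ag}(E)$. The second inequality of the theorem is Lemma 4. Applying both to every renaming of $E$ gives the minimax identity, since a composition of renamings is a renaming. ∎

### B.2 Proofs of Theorems 7 and 8

In both theorems, $3\Rightarrow2$ follows from Thm. 5. For Thm. 8, note that renaming and relabelling change neither $Q$ nor $\bar\delta$. The implication $2\Rightarrow1$ is immediate. It remains to show that statement 1 fails when statement 3 fails.

Both arguments use the following construction. Given disjoint Borel sets $D_j$ and integers $d_j$, draw independent uniform tables $W_j:\{0,1\}^{d_j}\to\{0,\dots,A-1\}$. Set $\lambda(s)=W_j(\varphi(s)|d_j)$ on $D_j$, and $\lambda=0$ elsewhere. Let $\Omega_{j,t}$ be the event that $s_1,\dots,s_t$ lie in $D_j$ and their observations have distinct $d_j$-prefixes.

On $\Omega_{j,t}$ the entry $\lambda(s_t)$ has not been used before, so it is uniform given the history and $a_t$. Since $p$ is atomless, the visited states are almost surely distinct. For a fixed start and horizon, a repeated prefix under random play can thus be made arbitrarily unlikely by increasing $d_j$.

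**Theorem 7.** Suppose $p$ is not Doeblin. By Lemma 15 the function $1$ is not tight. Take $D_j$ and $z_j$ from Lemma 14. Choose $d_j$ so that random play from $z_j$ repeats a prefix within $j$ steps with probability at most $A^{-j}/j$.

Use the reward $\mathbf 1\{a=\lambda(s)\}$, for which $(g,h)=(1,0)$ solves $g+h=Lh$. By (1) and Lemma 14, any learner started from $z_j$ satisfies $\Omega_{j,j}$ with probability at least $1-2/j$. Averaging over $\lambda$, each of its first $j$ rewards has mean at most $1/A+2/j$. By (F), its guaranteed gain is at most $1/A$ for some $\lambda$. ∎

**Theorem 8.** Suppose $\bar\delta$ is not tight. Take $\varepsilon$ and the anchored sets from Lemma 13 with $f=\bar\delta$. We construct disjoint anchored sets $D_j$ inductively.

Let $F=\bigcup_{i<j}D_i$, and let $z_j$ be given by Lemma 13(ii) with $n=j$. By Lemma 13(i) and atomlessness, we can choose an anchored set $F'$ and an integer $d_j$ with the following property. Except with probability $\varepsilon/\|\bar\delta\|_\infty$, random play from $z_j$ stays in $F'$ for $j$ steps and repeats no $d_j$-prefix. With $D_j=F'\setminus F$, we obtain
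$$\mathbb E_{z_j}\sum_{t\le j}\bar\delta(s_t)\mathbf 1_{\Omega_{j,t}}\ge\varepsilon j.\tag{5}$$

Relabel $M$ so that action $a$ at state $s$ has the effect of $a+\lambda(s)\bmod A$. For any learner, averaging over $\lambda$, the effective action at time $t$ is conditionally uniform on $\Omega_{j,t}$. These events decrease in $t$. So, on $\Omega_{j,t}$, the states and effective actions up to time $t$ have the same law as under random play.

Gaps are nonnegative, so (2) and (5) give
$$\mathbb E[V_j^{\mathfrak A}(z_j)]\le j(g^*-\varepsilon)+c.$$
By (F), the learner is inconsistent on some relabelling. ∎

### B.3 Proof of Proposition 9

Both families have two actions and are indexed by $w\in\{0,1\}^{\mathbb N}$.

**(a)** The discrete part of the state is either a pair $(i,b)\in\mathbb N\times\{0,1\}$ or an absorbing symbol $\top$. A further coordinate is resampled uniformly from $[0,1]$ at every step, which makes the kernel atomless. From $(i,b)$, let $b'=b\cdot\mathbf 1\{a=w_i\}$.

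- If $i+1$ is not a power of two, move to $(i+1,b')$.
- Otherwise, move to $\top$ if $b'=1$, and to $(i+1,1)$ if $b'=0$.

A learner that knows $w$ reaches $\top$ from any start in a finite, deterministic time, and then runs UBonus. The MDP restricted to $\top$ is Doeblin, and its optimal gain is at least $g^*$. This learner therefore succeeds for every reward.

Now give reward $\mathbf 1\{a=w_i\}$ outside $\top$ and reward $1$ in $\top$, so that $g^*=1$. Draw $w$ uniformly and start from $(4,1)$. Every guess of any fixed learner is correct with conditional probability $1/2$. The learner reaches $\top$ with probability at most $\sum_{k\ge2}2^{-2^k}\le1/8$, so each reward has mean at most $5/8$. By (F), it fails from this start for some $w$.

**(b)** At state $i\in\mathbb N$, action $w_i$ advances to $i+1$ and the other action stays at $i$. A learner that knows $w$ can translate its actions into "advance" and "stay" and run UBonus. We check that $g^{ag}=g^*$ after this translation, for every reward.

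We may assume $g^*>0$. Take a certificate $(g,h)$ and $0<\varepsilon<g$. Let $\beta$ always advance, and let $Z$ be the set of states at which advancing has nonpositive gap. By (2), condition (i) of Lemma 12 holds with target $g-\varepsilon$ and $C=1+c$.

Outside $Z$, staying has nonpositive gap, so its mean reward is at least $g$. As in Lemma 11, inequality (3) shows that always staying satisfies condition (ii) with target $g-\varepsilon$. Hence $g^{ag}\ge g-7\varepsilon$, and Prop. 2 gives $g^{ag}=g^*$.

Now give reward $1$ for advancing and $0$ for staying, so that $g^*=1$. Draw $w$ uniformly. The first action at each new state fails to advance with conditional probability $1/2$. If $N$ is the number of advances in $T$ steps, then $T\ge\mathbb EN+\frac12\mathbb EN$. By (F), any fixed learner has guaranteed gain at most $2/3$ for some $w$. ∎

## C Results on random play

### C.1 Failure of tightness

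**Lemma 13.** *Let $f\ge0$ be bounded, Borel and not tight. There are $\varepsilon>0$ and a family of Borel sets, called anchored, that contains $\emptyset$, is closed under finite unions and Borel subsets, and has the following properties.*

*(i) Every probability on $\mathcal S$ gives mass arbitrarily close to one to some anchored set. In particular, for any start and any $n$, some anchored set contains $s_1,\dots,s_n$ with probability arbitrarily close to one.*

*(ii) For every anchored $F$ and every $n$, there is a state $z$ with*
$$\mathbb E_z\sum_{t\le n}f(s_t)\mathbf 1\{s_1,\dots,s_t\notin F\}\ge2\varepsilon n.$$

*(iii) If $f=1$, then $\sup_z\mathbb P_z(s_1,\dots,s_n\notin F)=1$ for every anchored $F$ and every $n$.*

*Proof.* Choose $B_k\downarrow\emptyset$ and $\varepsilon>0$ with $\omega(f\mathbf 1_{B_k})\ge3\varepsilon$ for all $k$. Let
$$u_{n,k}(s)=\mathbb P_s(s_t\in B_k\text{ for some }t\le n).$$
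For each $n$, these functions decrease pointwise to zero as $k\to\infty$. Call $F$ anchored if the convergence is uniform on $F$ for every $n$. The closure properties are clear.

(i) For each $n$, Egorov's theorem gives uniform convergence outside a set of mass at most $\eta2^{-n}$. Intersect the complements over $n$. For the second assertion, apply the first to the average of the laws of $s_1,\dots,s_n$.

(ii) Choose $k$ with $\|f\|_\infty\sup_Fu_{n,k}\le\varepsilon/2$. Since $\omega$ is an infimum over horizons, some $z$ satisfies
$$\mathbb E_z\sum_{t\le n}(f\mathbf 1_{B_k})(s_t)\ge\tfrac52\varepsilon n.$$
By the strong Markov property, the terms at or after the first visit to $F$ contribute at most $n\|f\|_\infty\sup_Fu_{n,k}\le\varepsilon n/2$.

(iii) Suppose the supremum is $1-\eta<1$. By the Markov property, $F$ is avoided for $jn$ steps with probability at most $(1-\eta)^j$. The expected time before visiting $F$ is then at most $n/\eta$ from every state. This contradicts (ii) at large horizons. ∎

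The next lemma shows that weak communication forces recurrence. Cavazos-Cadena (1988) proved results of a similar kind for countable state spaces, linking bounded solutions of the optimality equation to Doeblin-type conditions.

**Lemma 14.** *If the function $1$ is not tight, there are disjoint Borel sets $D_j$ and states $z_j$ such that, for any rewards and any rule for choosing actions,*
$$\mathbb P^{\mathfrak A}_{z_j}(s_1,\dots,s_j\in D_j)\ge1-1/j.$$
*In particular, $p$ is not weakly communicating.*

*Proof.* Given anchored sets $D_1,\dots,D_{j-1}$, let $F$ be their union and put $\eta=A^{-j}/(2j)$. By Lemma 13(iii), there is a state $z_j$ from which random play avoids $F$ for $j$ steps with probability at least $1-\eta$. By Lemma 13(i), some anchored $F'$ contains these $j$ states with probability at least $1-\eta$. Set $D_j=F'\setminus F$ and apply (1).

Let the reward be the indicator of $\bigcup_{j\text{ even}}D_j$. For even $j$, we have $V_j^*(z_j)\ge j-1$ and $V_j^*(z_{j+1})\le1$. Hence $\mathrm{sp}(V_j^*)\ge j-2$. ∎

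### C.2 Doeblin's condition

The last lemma is closely related to the description of Doeblin chains through finitely additive invariant measures (Zhdanok, 2003). We give a direct proof.

**Lemma 15.** *The function $1$ is tight if and only if $p$ is Doeblin.*

*Proof.* Suppose $p$ is Doeblin with parameters $(\nu,m,\eta)$, and $1$ is not tight. By Lemma 13(i), there is an anchored $F$ with $\nu(F^c)\le\eta$. Then $Q^m(s,F)\ge\eta$ for all $s$, which contradicts Lemma 13(iii).

Conversely, suppose that $1$ is tight and $p$ is not Doeblin. We derive a contradiction in three steps.

*Step 1: $\omega(\mathbf 1_B)$ is the maximum of $\nu(B)$ over $Q$-invariant probabilities $\nu$.* Every invariant $\nu$ satisfies $\nu(B)\le\omega(\mathbf 1_B)$. By the Hahn–Banach theorem, there is a linear functional $\ell\le\omega$ on the bounded Borel functions with $\ell(\mathbf 1_B)=\omega(\mathbf 1_B)$. It is positive and satisfies $\ell(1)=1$. It is invariant because $\omega(\pm(Qf-f))=0$. Tightness makes it countably additive, so it is an invariant probability.

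*Step 2: for every invariant $\nu$ and $\eta\in(0,1)$, there is a set $Z$ with $\nu(Z)\le\eta$ and $\omega(\mathbf 1_Z)=1$.* Put $\eta_m=\eta2^{-m}/(2m)$. Since Doeblin's condition fails, there are $B_m$ and $z_m$ with $\nu(B_m)\le\eta_m$ and $Q^m(z_m,B_m)>1-\eta_m$. For $0\le t<m$, let
$$B_{m,t}=\{s:Q^{m-t}(s,B_m)\ge1/2\}.$$
Invariance and Markov's inequality give $\nu(B_{m,t})\le2\eta_m$. Also,
$$\tfrac12Q^t(z_m,B_{m,t}^c)\le Q^m(z_m,B_m^c)<\eta_m.$$
Let $Z$ be the union of all the sets $B_{m,t}$. Then $\nu(Z)\le\eta$. Random play from $z_m$ spends an expected fraction at least $1-2\eta_m$ of its first $m$ steps in $Z$. Hence $\omega(\mathbf 1_Z)=1$.

*Step 3.* Start with any invariant probability $\nu_0$. For $k\ge1$, apply Step 2 to the average of $\nu_0,\dots,\nu_{k-1}$. This gives $Z_k$ with $\omega(\mathbf 1_{Z_k})=1$ and $\nu_i(Z_k)\le2^{-k-1}$ for all $i<k$. By Step 1, there is an invariant $\nu_k$ with $\nu_k(Z_k)=1$.

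The sets $C_k=Z_k\setminus\bigcup_{j>k}Z_j$ are disjoint and satisfy $\nu_k(C_k)\ge1/2$. Their tail unions $\bigcup_{j\ge k}C_j$ decrease to $\emptyset$, yet by Step 1 their indicators all have $\omega\ge1/2$. This contradicts tightness. ∎
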